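# Realizability for Dung Frameworks and Bounded Collective Attacks: Exhaustive Search Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set of three-valued interpretations over $n$ arguments, is there a Dung framework on exactly these arguments that has this set as its semantics? Trying all attack relations answers the question in time $2^{O(n^2)}$. We show that, under the Exponential Time Hypothesis (ETH), no algorithm answers it in time $2^{o(n^2/\log n)}$, for the admissible, complete, preferred or stable semantics. For frameworks whose attacking sets have at most $d$ members, with $d$ fixed, the corresponding bounds are $2^{O(n^{d+1})}$ and $2^{o(n^{d+1}/\log n)}$. If the input is a table of all $3^n$ interpretations, ETH thus makes these problems NP-intermediate, and inequivalent for different $d$. Two further results need no hypothesis. Propagate-and-guess algorithms whose propagators inspect one interpretation at a time need $2^{\Omega(n^{d+1})}$ steps in the worst case, which is tight. Moreover, no monadic second-order sentence characterizes the realizable sets.

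## 1 Introduction

The expressiveness of an argumentation formalism is measured by the outcomes it can *realize*. For the argumentation frameworks (AFs) of Dung (1995), Dunne et al. (2015) characterized the realizable sets of extensions under several semantics by simple closure properties. Dvořák, Fandinno and Woltran (2019) extended this analysis to the collective attacks of Nielsen and Parsons (2006), known as SETAFs, and showed that expressiveness grows with the permitted size of an attacking set. Realizing constructions in the extension-based setting may add arguments, as does that of Dyrkolbotn (2014) for labellings. Much less is understood when the arguments are fixed (Baumann et al. 2014; 2016).

Linsbichler, Pührer and Strass (2016) studied the fixed-vocabulary problem uniformly for AFs, SETAFs and abstract dialectical frameworks, building on Pührer (2015) and Strass (2015). They gave a propagate-and-guess algorithm and placed the problem in NP, with an input over $n$ arguments taken to have size $\Theta(3^n)$. They proved no lower bound, so it remained possible that a good characterization would make guessing unnecessary.

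Such characterizations were later found for unrestricted SETAFs under preferred and stable semantics (Dvořák, Keshavarzi Zafarghandi and Woltran 2023). For AFs, Baumann and Heine (2023) characterized conflict-free labellings. For stable labellings they obtained a characterization in the absence of certain "candidate sets", and identified non-determinism as the obstacle in general (Baumann and Heine 2026).

This paper shows that the obstacle is real and determines its size. Fix a bound $d\ge1$ on the size of attacking sets, so that $d=1$ gives AFs. For each of the admissible, complete, preferred and stable semantics we prove the following.

- Realizability can be decided in time $2^{O(n^{d+1})}$. Under ETH it cannot be decided in time $2^{o(n^{d+1}/\log n)}$, even if a realization with attacking sets of size at most $d+1$ is supplied (Theorem 6).
- Unconditionally, propagate-and-guess with local propagators needs $2^{\Omega(n^{d+1})}$ steps in the worst case, whatever its guessing heuristic (Theorem 8 and Corollary 9).
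- Unconditionally, realizability is not definable in monadic second-order logic (Proposition 10).

In particular, under ETH, every characterization of the AF-realizable sets takes almost as long to check as trying all AFs, up to a logarithmic factor in the exponent.

The main difficulty is that only $2^{O(n^{d+1})}$ sets are realizable. A reduction therefore cannot write its instance freely into the exponentially large input. It has to store the instance in a framework, and has to prevent every competing framework from using the same arguments for another purpose. We store a formula with about $n^{d+1}/\log n$ clauses in the attacks on $O(n)$ arguments, and a truth assignment in the attacks on $O(n)$ others.

After the preliminaries we present this reduction, which serves all bounds $d$ and all four semantics. We then derive the lower bounds and close with a discussion of their scope.

## 2 Preliminaries

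We write $[q]=\{0,\dots,q-1\}$. Logarithms are binary. The number $d\ge1$ is fixed, and asymptotic constants may depend on it.

**Three-Valued Interpretations.** An *interpretation* over a finite vocabulary $A$ is a map $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$. It is *two-valued* if it avoids $\mathbf u$, and $\mathcal V_2$ is the set of such interpretations. We write $v\le_i v'$ if $v'$ agrees with $v$ wherever $v$ is not $\mathbf u$. The constant map $\mathbf u$ is denoted by $v_{\mathbf u}$.

**Abstract Argumentation Formalisms.** A *SETAF* is a pair $S=(A,X)$, where $X$ consists of attacks $(B,a)$ with $\emptyset\ne B\subseteq A$ and $a\in A$. It is a *$d$-SETAF* if always $|B|\le d$. AFs are the 1-SETAFs.

An attack $(B,a)$ *fires* in $v$ if all members of $B$ are true. An argument is *unacceptable* if some attack on it fires, and *acceptable* if every set attacking it has a false member. Following Linsbichler, Pührer and Strass (2016), an interpretation is

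- *admissible* if its true arguments are acceptable and its false arguments are unacceptable;
- *complete* if its true arguments are exactly the acceptable ones and its false arguments are exactly the unacceptable ones;
- *preferred* if it is $\le_i$-maximal among the admissible ones;
- a *model*, or *stable*, if it is admissible and two-valued.

The resulting sets are $\mathit{adm}(S)$, $\mathit{com}(S)$, $\mathit{prf}(S)$ and $\mathit{mod}(S)$, and $\sigma$ ranges over these four semantics. A two-valued interpretation is a model iff its false arguments are exactly the targets of firing attacks. Models are complete and preferred, so
$$\mathit{mod}(S)=\sigma(S)\cap\mathcal V_2\quad\text{for every }\sigma.\tag{1}$$

**Realizability.** The problem $\mathrm{REAL}^\sigma_d$ asks, for a set $V$ of interpretations over $A$, whether some $d$-SETAF $S=(A,X)$ has $\sigma(S)=V$. We put $n=|A|$ and represent $V$ by a table of $3^n$ bits.

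ETH says that, for some $\delta>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$. It implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane 2001).

**Propositional Formulas.** A *term* is a consistent set of literals, read as a conjunction. A *DNF* is a set of terms, read as a disjunction. It is a *$d$-DNF* if its terms have at most $d$ literals, and *unate* if no variable occurs in both polarities. An *implicant* of a Boolean function is a partial assignment all of whose completions are models of the function.

A model of a formula is *isolated* if flipping any one variable gives a non-model. We use the following bound of Paturi, Pudlák and Zane (1999): a CNF on $M$ variables whose clauses have at most $e\ge1$ literals has at most $2^{M-M/e}$ isolated models.

## 3 A General Reduction to Realizability

We first relate realizability to writing a Boolean function as a conjunction of a given number of $d$-DNFs. We then encode satisfiability into that problem.

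### 3.1 From Boolean Functions to Interpretation Sets

We represent literals by mutually attacking arguments, as in the standard translation of Dimopoulos and Torres (1996). For $d\ge2$, a competing framework could use collective attacks on these literals to impose extra conditions. We add parity blocks to make such attacks useless.

Fix an integer $C>0$ with $4(1+dC)<2^{C/d}$. Note that $C\ge d+2$.

**Definition 1.** Let $f$ be a Boolean function on a set $Y$ of $N\ge1$ variables, and let $k\ge1$. Let $Z$ consist of $r=CN$ disjoint *blocks* of $d$ new variables. Let $\mathit{Odd}$ be the $d$-DNF whose terms are the odd-parity assignments to single blocks, and put $f^+=f\vee\mathit{Odd}$.

The vocabulary $A$ consists of all literals over $Y\cup Z$ and of $k$ *guards* $g_1,\dots,g_k$. For a partial assignment $\rho$ to $Y\cup Z$, the interpretation $v_\rho$ makes all guards false. It gives each literal its value under $\rho$, or $\mathbf u$ if it has none. Define
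$$V^{\mathit{mod}}(f,k)=V^{\mathit{prf}}(f,k)=\{v_\alpha\mid \alpha\text{ is a model of }f^+\},$$
$$V^{\mathit{adm}}(f,k)=V^{\mathit{com}}(f,k)=\{v_{\mathbf u}\}\cup\{v_\rho\mid\rho\text{ is an implicant of }f^+\}.$$

Thus $|A|=O(N+k)$. For DNFs $G_1,\dots,G_k$ over $Y$ without empty terms, let $S(G_1,\dots,G_k)$ be the SETAF over $A$ in which

- each literal $\ell$ attacks its complement $\bar\ell$;
- each guard attacks every argument, including itself;
- each term of $G_j\vee\mathit{Odd}$ collectively attacks $g_j$.

**Proposition 1.**

1. *If $G_1,\dots,G_k$ are unate DNFs without empty terms and $f=\bigwedge_jG_j$, then $\sigma(S(G_1,\dots,G_k))=V^\sigma(f,k)$ for every $\sigma$.*
2. *If $\sigma(S)=V^\sigma(f,k)$ for some $\sigma$ and some $d$-SETAF $S$, then $f$ is a conjunction of $k$ $d$-DNFs.*

*Proof.* (1) A partial assignment $\rho$ is an implicant of $f^+$ iff, for every $j$, it makes some term of $G_j\vee\mathit{Odd}$ true. Sufficiency is clear. If $\rho$ makes no such term true, then make all unassigned literals of $G_j$ false, which is possible by unateness, and complete every block to even parity. This falsifies $G_j\vee\mathit{Odd}$.

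Let $v\ne v_{\mathbf u}$ be admissible. A false argument needs a firing attack, so some argument is true. Guards attack themselves, so that argument is a literal, and hence all guards are false. It follows that a literal is true iff its complement is false. Thus $v=v_\rho$ for some $\rho$. Every guard is unacceptable, so $\rho$ is an implicant of $f^+$.

Conversely, let $\rho$ be an implicant. In $v_\rho$ all guards are unacceptable. A literal is acceptable iff its complement is false, and unacceptable iff its complement is true. So $v_\rho$ is complete. So is $v_{\mathbf u}$, because every argument is attacked. This settles $\mathit{adm}$ and $\mathit{com}$. The other two cases follow because $f^+$ is satisfiable and every implicant extends to a model.

(2) By equation (1), $\mathit{mod}(S)=V^{\mathit{mod}}(f,k)$. In an interpretation $v_\alpha$ with $\alpha$ total, only attacks whose source is a term can fire. We disregard all other attacks.

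Every term with at most $d+1$ literals leaves some block untouched, and so holds in a model of $f^+$. Hence every attack $(B,\ell)$ on a literal has $\bar\ell\in B$. Otherwise it would fire in a model of $S$ in which $\ell$ is true.

Let $K_\ell$ be the set of total assignments $\alpha$ such that $\ell$ is false in $v_\alpha$ but no attack on $\ell$ fires. This set contains no model of $f^+$. Let $P$ be the set of assignments to $Z$ with all blocks even, so $|P|=2^{dr-r}$. We claim that some $z^*\in P$ satisfies $(y,z^*)\notin K_\ell$ for all $\ell$ and all assignments $y$ to $Y$.

For $d=1$, the attack $(\{\bar\ell\},\ell)$ must be present, since $\ell$ is false in some model. So $K_\ell$ is empty.

For $d\ge2$, the set $K_\ell$ is defined by the unit clause $\bar\ell$ and the negations of the terms $B\setminus\{\bar\ell\}$, where $(B,\ell)$ ranges over the attacks on $\ell$. For fixed $y$, the set $\{z\mid(y,z)\in K_\ell\}$ is therefore defined by clauses with at most $d-1$ literals. It lies in $P$, so all its members are isolated. Its size is thus at most
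$$2^{dr-dr/(d-1)}=|P|\,2^{-r/(d-1)}.$$
The number of pairs $(\ell,y)$ is
$$2(1+dC)N2^N\le(4(1+dC))^N<2^{r/d}.$$
These sets do not cover $P$, which proves the claim.

For $\alpha=(y,z^*)$, a literal is now false in $v_\alpha$ iff an attack on it fires. So $v_\alpha$ is a model of $S$ iff an attack fires on every guard. Let $H_j$ be the disjunction of the terms attacking $g_j$. Then $f(y)=f^+(y,z^*)=\bigwedge_jH_j(y,z^*)$. ∎

**Example 1.** Let $d=k=1$ and $f=y_1\wedge y_2$. The sets $V^\sigma(f,1)$ are realized by a 2-SETAF whose only collective attack is $(\{y_1,y_2\},g_1)$. No AF realizes them, since $f$ is not a clause.

### 3.2 Describing Formulas by Few Constraints

Let $w$ be a further constant, and let $q\ge2$ be a power of two.

**Definition 2.** A *grid formula* of order $q$ is a nonempty CNF $\varphi$ with variables $(t,j,I)$, where $1\le t\le w$, $j\in[q]$ and $I\in[q]^d$, such that each clause has exactly one literal from each *layer* $t$. The pairs $(t,j)$ are called *rows*.

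The *code* of a clause is the tuple $(j_t,I_t,b_t)_{t\le w}\in[q]^{w(d+2)}$ such that an assignment $c$ falsifies the clause iff $c(t,j_t,I_t)=b_t$ for all $t$. The set of codes is $R_\varphi$.

A grid formula has $wq^{d+1}$ variables, but we want to specify it with only $O(q)$ constraints.

**Definition 3.** A *constraint* is a unate DNF in which every term is a single literal or consists of $d$ positive literals. A *description* of $R\subseteq[q]^s$ is a set $\Psi$ of constraints, with distinguished variables $\theta$ and $y_{h,i}$ for $1\le h\le s$ and $i\in[q]$, such that

- the all-false assignment satisfies $\Psi$;
- in the models of $\Psi$ with $\theta$ true, the sets of true $y$-variables are exactly the sets $\{y_{1,\tau_1},\dots,y_{s,\tau_s}\}$ with $\tau\in R$.

Its *size* is the number of variables plus the number of constraints.

**Proposition 2.** *Let $s$ be constant. A nonempty $R\subseteq[q]^s$ has a description of size $O(q)$ if*

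1. *$|R|\le q^{d+1}/\log q$, or*
2. *a circuit with $O(q)$ gates of fan-in at most two recognizes $R$ in binary notation.*

*In the first case the description can be computed in polynomial time.*

*Proof.* A *register* consists of variables $x_0,\dots,x_{q-1}$, auxiliary variables $\lambda_0,\dots,\lambda_{q-1}$, and the clauses
$$\neg\theta\vee\bigvee_ix_i,\qquad\neg x_i\vee\lambda_i,\qquad\neg\lambda_{i-1}\vee\lambda_i,\qquad\neg\lambda_{i-1}\vee\neg x_i,$$
the last two for $i\ge1$. This is the sequential encoding of Sinz (2005). When $\theta$ is true, the clauses force exactly one $x_i$ to be true and permit any choice of $i$. We call $i$ the *value* of the register. Make each family $y_h$ a register.

(1) We use a table lookup in the manner of Lupanov (1958). Cover $R$ by the images of at most $\lceil q/\log q\rceil$ maps $\pi:[q]^d\to R$. Add registers $o_1,\dots,o_d$, a variable $\eta_\pi$ for each map, and the clause $\neg\theta\vee\bigvee_\pi\eta_\pi$. For every map $\pi$, coordinate $h$, bit position $p<\log q$ and $b\in\{0,1\}$, add the constraint
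$$\neg\eta_\pi\ \vee\bigvee_{i:\ \mathrm{bit}_p(i)=b}y_{h,i}\ \vee\bigvee_{J:\ \mathrm{bit}_p(\pi(J)_h)\ne b}\ \bigwedge_{l=1}^do_{l,J_l}.$$
Suppose $\theta$ and $\eta_\pi$ are true and the registers $o_l$ hold $J$. Then the constraints for $\pi$ say precisely that the registers $y_h$ hold $\pi(J)$. There are at most $2s\lceil q/\log q\rceil\log q=O(q)$ of these constraints in total.

(2) Add a variable for each input bit and each gate. For all $h,p,b$, add the clause saying that, if bit $p$ of input $h$ equals $b$, then some $y_{h,i}$ with $\mathrm{bit}_p(i)=b$ is true. Add the usual clauses that define the gates and assert the output, omitting tautologies. Include $\neg\theta$ in each of these new clauses.

In both cases every constraint has a negative literal as a term, so the all-false assignment is a model. ∎

### 3.3 The Construction

Let $\varphi$ be a grid formula, and let $\Psi$ be a description of $R_\varphi$ of size $O(q)$. We name the $y$-variables after the parts of a code that they hold: $y^t_{\mathrm{row},j}$ for $j_t$, $y^t_{l,i}$ for the $l$-th entry of $I_t$, and $y^t_{\mathrm{val},b}$ for $b_t$.

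**Selectors.** For each layer $t$, add *selectors* $x^t_{i,b}$ and $\xi^t_{l,i}$, where $i\in[q]$, $b\in\{0,1\}$ and $2\le l\le d$. For $I=(i_1,\dots,i_d)$ put
$$T^t_{I,b}=x^t_{i_1,b}\wedge\xi^t_{2,i_2}\wedge\dots\wedge\xi^t_{d,i_d}.$$
Row $(t,j)$ will record the value of the variable $(t,j,I)$ by choosing between $T^t_{I,0}$ and $T^t_{I,1}$.

**Links.** Give each row $g$ two disjoint sets $E_g,E'_g$ of $d$ new variables, called its *tags*. We also read these sets as positive terms. Let $\Psi^*$ consist of $\Psi$ and all clauses of the following forms:
$$\theta\vee\neg x^t_{i,b}\vee x^t_{i,1-b},\tag{L1}$$
$$\neg\theta\vee\neg x^t_{i,b}\vee y^t_{1,i},\qquad\neg\theta\vee\neg x^t_{i,b}\vee y^t_{\mathrm{val},b},\qquad\neg\theta\vee\neg\xi^t_{l,i}\vee y^t_{l,i},\tag{L2}$$
$$\neg\theta\vee\neg y^t_{\mathrm{row},j}\vee\neg e\qquad\text{for each tag }e\text{ of row }(t,j).\tag{L3}$$
When $\theta$ is false, (L1) makes the two choices indistinguishable. When $\theta$ is true, (L2) and (L3) test the choices against one clause of $\varphi$.

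**Formulas for the constraints.** Give each $\psi\in\Psi^*$ its own tag sets $E_\psi,E'_\psi$ in the same way. This adapts the device of Gimpel (1965) for reserving terms in two-level minimization (see also Allender et al. 2008).

Introduce $d-1$ new variables, the *pads*. Obtain $\hat\psi$ from $\psi$ by adding all pads, positively, to each one-literal term. Then $\hat\psi$ is unate, implies $\psi$, and has exactly $d$ literals in every term. Put
$$G_\psi=E_\psi\vee E'_\psi\vee\hat\psi.$$

**Formulas for the rows.** For $d=1$, let $\mathit{Esc}$ be the disjunction of all tags of constraints. For $d\ge2$, let it be the disjunction of all terms $e\wedge x^t_{i,b}$ in which $e$ is a tag of a constraint. For a row $g=(t,j)$ and an assignment $c$ to the variables of $\varphi$, put
$$G_g=E_g\vee E'_g\vee\mathit{Esc}\vee\bigvee_I\big(T^t_{I,0}\wedge T^t_{I,1}\big),$$
$$G^c_g=E_g\vee E'_g\vee\mathit{Esc}\vee\bigvee_IT^t_{I,c(t,j,I)}.$$

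An *index* is a row or a member of $\Psi^*$. Let $k$ be the number of indices. With $G^c_\psi=G_\psi$, define
$$f=\bigwedge_gG_g,\qquad f_c=\bigwedge_gG^c_g,$$
where $g$ ranges over all indices. Both $k$ and the number of variables are $\Theta(q)$. Each $G_g$ is a unate $(d+1)$-DNF, and each $G^c_g$ is a unate $d$-DNF.

### 3.4 Correctness

**Proposition 3.** *The function $f$ implies every $f_c$. For each non-model $\alpha$ of $f$, some clause of $\varphi$ is falsified by every $c$ with $\alpha\models f_c$. In particular, $f_c=f$ if $c$ satisfies $\varphi$.*

*Proof.* The first statement is immediate. Let $\alpha$ be a non-model of $f$. If $\alpha$ satisfies no $f_c$, any clause will do. So suppose that it satisfies some $f_c$.

Then $G^c_g$ is true and $G_g$ is false at $\alpha$ for some row $g$. Hence $\mathit{Esc}$ is false, and some $x^t_{i,b}$ is true while $x^t_{i,1-b}$ is false. Under either definition of $\mathit{Esc}$, all tags of constraints are therefore false. As every $G_\psi$ is true, $\alpha$ satisfies $\Psi^*$.

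By (L1), $\theta$ is true. So the $y$-variables hold the code $(j_t,I_t,b_t)_t$ of a clause, and this clause depends only on $\alpha$. By (L3), the tags of the rows $(t,j_t)$ are false. By (L2), the only term $T^t_{I,b}$ of layer $t$ that can be true is $T^t_{I_t,b_t}$. Thus every $c$ with $\alpha\models f_c$ has $c(t,j_t,I_t)=b_t$ for all $t$. ∎

The converse has to deal with arbitrary $d$-DNFs, which need not resemble the intended ones.

**Proposition 4.** *If $f$ is a conjunction of $k$ $d$-DNFs, then $\varphi$ is satisfiable.*

*Proof.* We call the $k$ given DNFs *conjuncts* and use the following observation.

> (∗) Let a $d$-DNF be true at $\alpha$. Let $J_1,\dots,J_d$ be disjoint sets of variables such that flipping any one of these sets makes it false. Then it has a term that is true at $\alpha$ and consists of one literal over each $J_l$.

Indeed, any of its terms that is true at $\alpha$ must meet every $J_l$.

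*Step 1: The conjuncts can be named $H_g$, one for each index $g$, so that $H_g$ contains the terms $E_g$ and $E'_g$.*

First let $d=1$. We define an assignment $\alpha_g$ for each index $g$.

- For a constraint $\psi$, make its literals and its two tags false, all other tags true, and all remaining variables false. This is consistent, since tags occur only negatively in constraints.
- For a row, make the tags of the other rows true and all other variables false.

Each $\alpha_g$ is a non-model of $f$ that becomes a model when either tag of $g$ is made true. Choose a conjunct $H_g$ that is false at $\alpha_g$. By (∗), it contains both tags of $g$ as terms. For $g\ne g'$, one of $\alpha_g,\alpha_{g'}$ makes the tags of the other index true, so $H_g\ne H_{g'}$. All $k$ conjuncts have now been named.

Now let $d\ge2$. On assignments that make all variables other than tags false, $f$ equals $\bigwedge_g(E_g\vee E'_g)$. Let $\alpha_0$ make exactly the $kd$ variables in $\bigcup_gE_g$ true. For each conjunct $H$, choose a term $T_H$ that is true at $\alpha_0$. Flipping any of the $kd$ variables falsifies $f$, so each of them occurs in some $T_H$. There are $k$ chosen terms with at most $d$ literals each. They therefore partition $\bigcup_gE_g$ into sets of size $d$.

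Let $e\in T_H\cap E_g$. Change $\alpha_0$ by making $e$ false and $E'_g$ true. The result is a model of $f$, and flipping any variable of $E'_g$ gives a non-model. Every conjunct other than $H$ stays true through its chosen term. By (∗), $H$ contains $E'_g$.

If $T_H$ also met $E_{g'}$ for some $g'\ne g$, then $H$ would likewise contain $E'_{g'}$. Changing $\alpha_0$ by making $e$ false and $E'_{g'}$ true would then satisfy all conjuncts while falsifying $G_g$. Hence $T_H=E_g$, and we put $H_g=H$.

*Step 2: For each $\psi\in\Psi^*$, the conjunct $H_\psi$ contains every term $T$ of $\hat\psi$.*

Make the literals of $T$ true, all other literals of $\hat\psi$ false, and the tags of $\psi$ false. Make all tags not yet assigned true and all remaining variables false.

A constraint mentions at most one tag. So every index $g\ne\psi$ has a true tag term, both in this assignment and after flipping any one variable of $T$. Thus $G_g$ and $H_g$ are true throughout.

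The assignment is a model of $f$. After a flip only $d-1$ literals of $\hat\psi$ are true, so $G_\psi$ and $f$ are false. The false conjunct can only be $H_\psi$, and (∗) gives $T\in H_\psi$.

*Step 3: For each row $g=(t,j)$ and each $I=(i_1,\dots,i_d)$, the conjunct $H_g$ contains $T^t_{I,0}$ or $T^t_{I,1}$.*

Put $J_1=\{x^t_{i_1,0},x^t_{i_1,1}\}$ and $J_l=\{\xi^t_{l,i_l}\}$ for $l\ge2$. Let the true variables be those in the sets $J_l$, the pads, and the tags of the other rows.

This assignment satisfies every $\hat\psi$, and it still does after any one $J_l$ is flipped. By Steps 1 and 2, all conjuncts other than $H_g$ are true throughout. The assignment is a model of $f$, whereas each flip falsifies $G_g$. Now apply (∗).

*Step 4: Choose $c$ so that $H_{(t,j)}$ contains $T^t_{I,c(t,j,I)}$ for all $t,j,I$. Then $c$ satisfies $\varphi$.*

Suppose that $c$ falsifies the clause with code $(j_t,I_t,b_t)_t$. Take a model of $\Psi$ in which $\theta$ is true and the $y$-variables hold this code. Among the remaining variables, make exactly the following true: the pads, the selectors in the terms $T^t_{I_t,b_t}$, and the tags of all rows other than the rows $(t,j_t)$.

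This assignment satisfies (L1)–(L3), hence every $\hat\psi$, hence every $H_\psi$. It satisfies each $H_{(t,j_t)}$ by the choice of $c$, and the conjuncts of the other rows through their tags. But it falsifies $G_{(1,j_1)}$ and therefore $f$, a contradiction. ∎

Let $S_\varphi=S((G_g)_g)$ and $S_c=S((G^c_g)_g)$ be the SETAFs from Section 3.1. They share one vocabulary, and each $S_c$ is a $d$-SETAF. We write $\triangle$ for symmetric difference.

**Theorem 5.** *Let $\varphi$ be a grid formula of order $q$, given by a description of $R_\varphi$ of size $O(q)$. Then $S_\varphi$ is a $(d+1)$-SETAF with $\Theta(q)$ arguments, computable in polynomial time, and the following hold.*

1. *If $c$ satisfies $\varphi$, then $\sigma(S_c)=\sigma(S_\varphi)$ for every $\sigma$.*
2. *If $\varphi$ is unsatisfiable, then for every $\sigma$, no $d$-SETAF realizes $\sigma(S_\varphi)$.*
3. *For every $\sigma$ and every interpretation $v$, some clause of $\varphi$ is falsified by all $c$ with $v\in\sigma(S_c)\mathbin\triangle\sigma(S_\varphi)$.*

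*Proof.* By Proposition 1(1), $\sigma(S_\varphi)=V^\sigma(f,k)$ and $\sigma(S_c)=V^\sigma(f_c,k)$. So part 1 follows from Proposition 3, and part 2 from Propositions 1(2) and 4.

For part 3, we may assume that at least one such $c$ exists. Since $\sigma(S_\varphi)\subseteq\sigma(S_c)$, we have $v=v_\rho$ for some $\rho$ that is not an implicant of $f^+$. Fix a completion $(\alpha,z)$ of $\rho$ that falsifies both $f$ and $\mathit{Odd}$. For each $c$ in question, $\rho$ is an implicant of $f_c^+$, so $\alpha\models f_c$. Apply Proposition 3. ∎

## 4 Complexity Results

### 4.1 Arbitrary Algorithms

**Theorem 6.** *For every fixed $d\ge1$ and every $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$:*

1. *$\mathrm{REAL}^\sigma_d$ can be decided in time $2^{O(n^{d+1})}$.*
2. *Under ETH, it cannot be decided in time $2^{o(n^{d+1}/\log n)}$, even if a $(d+1)$-SETAF realizing $V$ is supplied with the input.*

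*Proof.* (1) There are at most $2^{n^{d+1}}$ $d$-SETAFs over $A$, and each can be evaluated in time $2^{O(n)}$.

(2) We turn a 3-CNF with $m$ clauses into an equisatisfiable grid formula with $w=3$. Give each variable one copy in each layer. Repeat literals so that every clause has three, and take the $t$-th literal from layer $t$. Make the copies of each variable equivalent by a cycle of three implications. Replace each implication by two clauses, adding a dummy variable of the missing layer once positively and once negatively. The result has at most $19m$ clauses and at most $3m+1$ variables per layer.

Let $q\ge2$ be the least power of two with $q^{d+1}/\log q\ge19m$. After renaming variables, we have a grid formula $\varphi$ of order $q$ to which Proposition 2(1) applies. The SETAF $S_\varphi$ has $n=\Theta(q)$ arguments. Hence $n^{d+1}/\log n=O(m)$ and $n=o(m)$.

The table of $\sigma(S_\varphi)$ can be computed in time $2^{O(n)}$. By Theorem 5, it is realizable by a $d$-SETAF iff $\varphi$ is satisfiable. An algorithm with the excluded running time would thus decide 3-SAT in time $2^{o(m)}$. ∎

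Both bounds also hold when $V$ is given as a list, since converting between lists and tables takes time $2^{O(n)}$. For tables we obtain more.

**Corollary 7.** *Under ETH, each $\mathrm{REAL}^\sigma_d$ is in NP, but is neither in P nor NP-hard. Moreover, for $d'>d$, no problem $\mathrm{REAL}^{\sigma'}_{d'}$ reduces to it in polynomial time.*

*Proof.* A realizing framework is an NP witness. Polynomial time means $2^{O(n)}$, which Theorem 6 excludes. On inputs of length $L$, exhaustive search takes time $2^{O(\log^{d+1}L)}$, and polynomial-time reductions preserve this bound. Under ETH, neither 3-SAT nor $\mathrm{REAL}^{\sigma'}_{d'}$ can be decided within it. ∎

### 4.2 Propagate-and-Guess Algorithms

For algorithms of the kind proposed by Linsbichler, Pührer and Strass (2016), we can remove both the hypothesis and the logarithm. Such algorithms reason about the attacks on one argument at a time, which suggests the following notion.

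**Definition 4.** View a $d$-SETAF over $A$ as a tuple $(X_a)_{a\in A}$, where $X_a$ is the family of sets attacking $a$. A *box* is a Cartesian product $\prod_a\mathcal X_a$ of sets of such families. An interpretation $v$ *refutes* a box if $v\in\sigma(S)\mathbin\triangle V$ for all $S$ in the box. A *case analysis* for $V$ under $\sigma$ is a partition of all $d$-SETAFs over $A$ into boxes, each of which is refuted by some interpretation.

Every unrealizable $V$ has a case analysis with at most $2^{n^{d+1}}$ boxes, namely the partition into singletons.

**Theorem 8.** *For every fixed $d\ge1$, every $\sigma$ and infinitely many $n$, there is a set $V$ over $n$ arguments that no $d$-SETAF realizes and for which every case analysis has $2^{\Omega(n^{d+1})}$ boxes.*

The proof applies Theorem 5 to parity formulas on expanders (Urquhart 1987), composed with inner products. The counting argument uses established ideas: composition with constant-size gadgets (Göös and Pitassi 2018; Pitassi and Robere 2017), signed measures (de Rezende, Potechin and Risse 2023), and the discrepancy of inner products (Chor and Goldreich 1988).

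*Proof.* *The graph.* Let $q$ be a power of four, and put $\nu=q^{d+1}=M^2$. Take two copies of $\mathbb Z_M^2$. Join the left vertex $(x,y)$ to the right vertices
$$(x,y),\quad(x,x+y),\quad(x,x+y+1),\quad(x+y,y),\quad(x+y+1,y).$$
This multigraph is a union of five perfect matchings. Gabber and Galil (1981) proved that there is an absolute constant $\gamma\in(0,1)$ such that any $\lambda\nu$ left vertices have at least $(1+\gamma(1-\lambda))\lambda\nu$ neighbours.

The graph is therefore connected, because each component has equally many vertices on both sides. Write $\partial U$ for the set of edges leaving a vertex set $U$. We claim that
$$|\partial U|\ge\gamma\nu/4\qquad\text{whenever }|U|=\nu.\tag{2}$$
After complementing if necessary, $U$ has $\lambda\nu$ left vertices with $\lambda\ge1/2$, and $(1-\lambda)\nu$ right vertices. So $|\partial U|\ge(2\lambda-1+\gamma\lambda(1-\lambda))\nu\ge\gamma\nu/4$.

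*The formula.* Fix a constant $h$ with $(2^h-1)^{\gamma/8}\ge8$. Give each edge $e$ two vectors $a_e,b_e$ of $h$ Boolean variables. Require that the sum of $\langle a_e,b_e\rangle$ over the edges at a vertex be odd at the left vertex $(0,0)$ and even at every other vertex. Every edge is counted twice, so these conditions are unsatisfiable.

Form $w=10h$ layers, one for each choice of a matching, a letter $a$ or $b$, and a coordinate. Within a layer, index a variable by the left endpoint of its edge, identifying $\mathbb Z_M^2$ with $[q]\times[q]^d$ through binary notation. Each vertex condition involves exactly one variable per layer. Writing one clause for each assignment that violates it gives a grid formula $\varphi$.

A constant number of additions, comparisons and constant-size tests recognizes $R_\varphi$. So Proposition 2(2) applies. Put $V=\sigma(S_\varphi)$. By Theorem 5, $V$ is unrealizable and $n=\Theta(q)$.

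*From boxes to rectangles.* Consider a case analysis with $K$ boxes, and write assignments as $c=(a,b)$. Each row lies in one layer. Hence the attacks on any given argument of $S_c$ depend only on $a$ or only on $b$. The assignments $c$ with $S_c$ in a given box therefore form a rectangle $\mathcal A\times\mathcal B$. These $K$ rectangles partition all assignments. By Theorem 5(3), each of them has a vertex whose condition fails throughout it.

*Counting.* Choose all vectors independently, each $b_e$ uniformly and each $a_e$ uniformly among the nonzero vectors. Let $\chi_p$ be $1$ if the condition at vertex $p$ holds, and $-1$ otherwise. For a vertex set $U$,
$$\chi_U:=\prod_{p\in U}\chi_p=\pm(-1)^{\sum_{e\in\partial U}\langle a_e,b_e\rangle},$$
where the sign depends only on $U$. By connectedness, $\mathbb E\chi_U=0$ for $0<|U|\le\nu$. So the function $\mu=\sum_{|U|\le\nu}\chi_U$ has $\mathbb E\mu=1$.

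For every rectangle $Q$,
$$|\mathbb E[\mathbf 1_Q\chi_U]|\le(2^h-1)^{-|\partial U|/2}.\tag{3}$$
To see this, condition on the vectors of the edges outside $\partial U$. Let $a,b$ denote the remaining vectors, and $\mathcal A\times\mathcal B$ the remaining rectangle. By Cauchy–Schwarz, the square of the conditional expectation is at most
$$\mathbb E_b\Big(\mathbb E_a\big[\mathbf 1_{\mathcal A}(a)(-1)^{\langle a,b\rangle}\big]\Big)^2\le\Pr[a=a']=(2^h-1)^{-|\partial U|},$$
where $a'$ is an independent copy of $a$.

Now let $\chi_p=-1$ throughout $Q$. For $p\notin U$ and $|U|<\nu$, the summands $\chi_U$ and $\chi_{U\cup\{p\}}$ of $\mu$ cancel on $Q$. At most $4^\nu$ summands remain, all with $|U|=\nu$. By (2) and (3),
$$|\mathbb E[\mathbf 1_Q\,\mu]|\le4^\nu(2^h-1)^{-\gamma\nu/8}\le2^{-\nu}.$$
Summing over the partition gives $1\le K2^{-\nu}$. Hence $K\ge2^{q^{d+1}}=2^{\Omega(n^{d+1})}$. ∎

Algorithm 1 of Linsbichler, Pührer and Strass maintains a set $F$ of triples $(v,a,\mathbf x)$ with $v\in\mathcal V_2$. A triple says whether $a$ is acceptable in $v$. The algorithm closes $F$ under its propagators and gives up the current branch if $F$ contains two opposite triples. Otherwise it branches on an undetermined pair $(v,a)$, or returns a framework if none is left.

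The $d$-SETAFs that agree with $F$ form a box $B(F)$. Call a propagator *local* if, whenever it derives a triple from $F$, the box of those members of $B(F)$ that violate the triple is refuted by a single interpretation.

Their AF propagator is local, since for it this box is empty. Their propagators for $\mathit{adm}$ and $\mathit{mod}$ are local too: the refuting interpretation is the one whose membership or non-membership in $V$ triggers the rule.

**Corollary 9.** *For every fixed $d$ and every $\sigma$, a correct propagate-and-guess algorithm of this form with local propagators makes $2^{\Omega(n^{d+1})}$ recursive calls in the worst case, for infinitely many $n$. This holds however it chooses its guesses.*

*Proof.* Run the algorithm on the set $V$ from Theorem 8, adding derived triples one at a time. A guess splits $B(F)$ into two boxes. A derived triple splits off one refuted box. At the end of every branch, $B(F)$ is empty. Each call adds at most $2n2^n$ triples, so a run with $K$ calls yields a case analysis with at most $2n2^nK$ boxes. ∎

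### 4.3 Logical Characterizations

Conditions such as those of Dvořák, Keshavarzi Zafarghandi and Woltran (2023) quantify over arguments, sets of arguments and labellings. To capture this style, consider monadic second-order (MSO) sentences over a linearly ordered vocabulary $A$. We allow an additional atom $V(T,F)$, saying that the interpretation with true set $T$ and false set $F$ belongs to $V$.

**Proposition 10.** *For every $d\ge1$ and every $\sigma$, no MSO sentence holds of exactly the sets that are realizable by a $d$-SETAF under $\sigma$.*

*Proof.* Let $f_N=y_1\wedge\dots\wedge y_N$. If $dk\ge N$, then $f_N$ is a conjunction of $k$ nonempty positive terms of size at most $d$. Conversely, suppose it is a conjunction of $k$ $d$-DNFs, and choose in each a term that is true at the all-true assignment. These terms must mention every $y_i$, so $dk\ge N$. By Proposition 1, $V^\sigma(f_N,k)$ is realizable iff $dk\ge N$.

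Arrange the vocabulary in $N$ segments followed by the guards. Segment $i$ holds the literals over $y_i$ and over $C$ of the blocks. Labelling positions by their roles gives a word $s^Ng^k$, where $s$ is a fixed word of distinct letters.

A partial assignment is an implicant of $f_N^+$ iff it makes all $y_i$ true or gives some fully assigned block odd parity. So the atom $V(T,F)$ can be expressed on these words by one fixed MSO formula. A characterizing sentence would thus make
$$\{s^Ng^k\mid N,k\ge1,\ dk\ge N\}$$
MSO-definable, and hence regular (Büchi 1960). By the pumping lemma, this language is not regular. ∎

## 5 Discussion

Under ETH, we determined the time needed to decide realizability for AFs and for SETAFs with attacking sets of bounded size, up to a logarithmic factor in the exponent. The cost grows with the bound $d$. For preferred and stable semantics it drops to polynomial time once the bound is removed (Dvořák, Keshavarzi Zafarghandi and Woltran 2023). Since our instances come with a $(d+1)$-SETAF, the lower bound also applies to deciding whether the collective attacks of a given framework can be made smaller without changing its semantics.

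The results leave three questions open.

- The factor $\log n$ in Theorem 6 is the cost of writing down the variable names in a 3-CNF. It disappears in Theorem 8 because the formulas used there have short descriptions. We do not know whether ETH alone suffices to remove it.
- Corollary 9 does not cover solvers that learn clauses and reuse them across branches. For those we have only the conditional bound of Theorem 6. Similarly, Proposition 10 does not cover conditions that compare cardinalities.
- Our guards are never accepted. It would be interesting to know whether the same exponents hold when every argument is true in some given interpretation.

## References

Allender, E.; Hellerstein, L.; McCabe, P.; Pitassi, T.; and Saks, M. 2008. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM J. Comput.* 38(1).

Baumann, R.; Dvořák, W.; Linsbichler, T.; Strass, H.; and Woltran, S. 2014. Compact argumentation frameworks. In *Proc. ECAI*.

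Baumann, R.; Dvořák, W.; Linsbichler, T.; Spanring, C.; Strass, H.; and Woltran, S. 2016. On rejected arguments and implicit conflicts: The hidden power of argumentation semantics. *Artif. Intell.* 241.

Baumann, R., and Heine, A.-M. 2023. On conflict-free labellings – realizability, construction and patterns of redundancy. In *Proc. KR*.

Baumann, R., and Heine, A.-M. 2026. Towards a characterization of stable labelling realizability – the problem of inherent non-determinism. *CEUR Workshop Proceedings* 4239.

Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6.

Chor, B., and Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17(2).

de Rezende, S. F.; Potechin, A.; and Risse, K. 2023. Clique is hard on average for unary Sherali-Adams. In *Proc. FOCS*.

Dimopoulos, Y., and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.* 170.

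Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77(2).

Dunne, P. E.; Dvořák, W.; Linsbichler, T.; and Woltran, S. 2015. Characteristics of multiple viewpoints in abstract argumentation. *Artif. Intell.* 228.

Dvořák, W.; Fandinno, J.; and Woltran, S. 2019. On the expressive power of collective attacks. *Argument & Computation* 10(2).

Dvořák, W.; Keshavarzi Zafarghandi, A.; and Woltran, S. 2023. Expressiveness of SETAFs and support-free ADFs under 3-valued semantics. *J. Appl. Non-Classical Logics* 33(3–4).

Dyrkolbotn, S. K. 2014. How to argue for anything: Enforcing arbitrary sets of labellings using AFs. In *Proc. KR*.

Gabber, O., and Galil, Z. 1981. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22(3).

Gimpel, J. F. 1965. A method of producing a Boolean function having an arbitrarily prescribed prime implicant table. *IEEE Trans. Electronic Computers* 14.

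Göös, M., and Pitassi, T. 2018. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.* 47(5).

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Linsbichler, T.; Pührer, J.; and Strass, H. 2016. Characterizing realizability in abstract argumentation. arXiv:1603.09545.

Lupanov, O. B. 1958. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika* 1.

Nielsen, S. H., and Parsons, S. 2006. A generalization of Dung's abstract framework for argumentation: Arguing with sets of attacking arguments. In *Proc. ArgMAS*.

Paturi, R.; Pudlák, P.; and Zane, F. 1999. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*

Pitassi, T., and Robere, R. 2017. Strongly exponential lower bounds for monotone computation. In *Proc. STOC*.

Pührer, J. 2015. Realizability of three-valued semantics for abstract dialectical frameworks. In *Proc. IJCAI*.

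Sinz, C. 2005. Towards an optimal CNF encoding of Boolean cardinality constraints. In *Proc. CP*.

Strass, H. 2015. Expressiveness of two-valued semantics for abstract dialectical frameworks. *J. Artif. Intell. Res.* 54.

Urquhart, A. 1987. Hard examples for resolution. *J. ACM* 34(1).
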